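\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\wgap}{\mathrm{gap}^{\mathrm{w}}}
\newcommand{\Cl}{\mathrm{Cl}}

\title{The Limits of Clustering Color by Color:\\
Tight Chromatic Penalties for Relaxations of\\ Chromatic Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard LP for Chromatic Correlation Clustering (CCC) consists of one copy of the Correlation Clustering (CC) relaxation for each of $L$ colors, linked through a fractional coloring of the vertices. Shihab, Akter and Sharma proposed that colors add a penalty proportional to $(L-1)/L$ to the CC gap, and that a valid inequality on vertex pairs removes it. We determine how far this approach can go, by allowing each color the exact convex hull of clusterings. The gap is then $1$ for one color, so any remaining gap is due to the colors.

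We prove three results. First, on complete unweighted graphs the gap is exactly $3/2$ for two colors, and lies between $\frac53-\frac1{6(L-1)}$ and $\frac53$ for $L$ colors. The lower bound holds for every CC relaxation and survives all valid inequalities on vertex pairs. Second, on weighted instances a CC relaxation of gap $\alpha$ yields a CCC relaxation of gap at most $\alpha+\frac{\ell-1}{\ell}(2-\alpha)_+$, where $\ell=\min(L,3)$. This is tight for $\alpha=1,\frac43,\frac32,\dots$. Third, after adding every valid inequality that involves a single color or a bounded number of vertices, the weighted gap is exactly $4/3$ for all $L\ge2$, and the unweighted gap tends to $4/3$. The last upper bound comes from an auction in which the colors bid for the vertices.
\end{abstract}

\section{Introduction}

In Correlation Clustering~\cite{BBC}, each pair of vertices is labeled similar or dissimilar, and we seek a partition that contradicts as few labels as possible. Its metric LP has integrality gap at least $2$~\cite{CGW} and can be rounded within $2.06$~\cite{CMSY}. Stronger relaxations have since brought the approximation ratio below $2$~\cite{CLN}, then to $1.485+\varepsilon$~\cite{Cao} and $1.387$~\cite{GS}, and recently just below $4/3$~\cite{AK}.

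In \emph{Chromatic Correlation Clustering}~\cite{Bonchi}, each similar pair carries one of $L$ colors, and it is satisfied only inside a cluster of that color. The standard LP imposes the metric LP separately on each color. Lee, Fan and Lee~\cite{LFL1} rounded it within $2.15$ and showed that their analysis cannot reach $2.11$. Shihab, Akter and Sharma~\cite{SAS} attribute the difference from $2.06$ to an additive \emph{chromatic penalty} $\frac{L-1}{L}\Delta_\infty$, and propose to remove it with a valid inequality that couples the colors on each pair.

Their penalty compares the guarantees of rounding schemes, so it mixes the effect of the colors with the weakness of the metric LP and of the rounding. We separate these effects by asking:

\begin{quote}
\emph{If the relaxation of each color is perfect and the rounding is optimal, what gap do the colors still cause? How much of it can valid coupling inequalities remove?}
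\end{quote}

Table~\ref{tab:main} summarizes the answers. The \emph{lift} of a CC relaxation is the standard CCC-LP with that relaxation in place of the triangle inequalities.

First, we prove a decomposition theorem for lifts on weighted instances (Section~\ref{sec:decomp}). If the CC relaxation has gap $\alpha$, the penalty is at most $\frac{\ell-1}{\ell}(2-\alpha)_+$ with $\ell=\min(L,3)$. This has the shape proposed in~\cite{SAS}, but it stops growing at three colors and vanishes at $\alpha=2$.

Second, we show that on complete unweighted graphs every lift has gap at least $\frac53-\frac1{6(L-1)}$ (Sections~\ref{sec:stair} and~\ref{sec:tight}). This is exact for $L=2$ and as $L\to\infty$, and the order $1/L$ of the second term is optimal up to an additive $n/12$ in the cost. For example, the cluster LP has gap $4/3$~\cite{AK}, while its lift has gap at least $3/2$ with two colors. With seven colors, no lift can certify the ratio $18/11+\varepsilon$ that is known to be achievable in polynomial time~\cite{LFL2}.

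Third, we add all valid inequalities that involve one color or at most $r$ vertices (Section~\ref{sec:auction}). For every fixed $r$, the barrier drops from $5/3$ to exactly $4/3$.

\begin{table}[ht]
\centering
\caption{Integrality gaps. All of them equal $1$ when $L=1$.}
\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llccc@{}}
\toprule
Relaxation & Instances & $L=2$ & $L\ge3$ & $L\to\infty$\\
\midrule
Lift of the exact CC polytope & complete & $3/2$ & $[\frac53-\frac1{6(L-1)},\frac53]$ & $5/3$\\
 & weighted & $3/2$ & $5/3$ & $5/3$\\
\midrule
All one-color and $r$-vertex inequalities & complete & $[\frac{11}9,\frac43]$ & $[\frac43-\frac1{3(2L-1)},\frac43]$ & $4/3$\\
 & weighted & $4/3$ & $4/3$ & $4/3$\\
\bottomrule
\end{tabular}
\end{table}

These are unconditional statements about relaxations. They are not hardness results, and the relaxations in the table are NP-hard to optimize over. We use none of the claims of~\cite{SAS}.

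\section{Related Work}

Approximation ratios for CCC went from $4$~\cite{Anava} to $3$~\cite{Klodt}, $2.5$~\cite{Xiu} and $2.15$~\cite{LFL1}. Lee, Fan and Lee~\cite{LFL2} then obtained $18/11+\varepsilon$ from a chromatic cluster LP. That LP is not a lift, because it ties the color of a vertex to the clusters containing it. Their rounding bounds the gaps in the lower half of Table~\ref{tab:main} by $18/11$ on complete instances and by $2$ on weighted ones.

The gap lower bounds of $2$~\cite{CGW} and $4/3$~\cite{Cao} come from one-color instances, so they disappear when each color is described exactly. The best earlier bound we know that survives is $4/3$, from a triangle with three different colors. Veldt~\cite{Veldt} used this example for Edge-Colored Clustering, the variant with no penalty on dissimilar pairs. It needs three colors and is cut off by an inequality on three vertices.

We borrow several tools. Choosing colors by a random threshold and a random priority order is due to Veldt~\cite{Veldt}. Our instances generalize the line-graph example of Cao et al.~\cite{Cao}. Positive semidefinite corrections to local analyses appear in~\cite{Cao,GS}, and labeling a vertex by the first sample that covers it comes from Kleinberg and Tardos~\cite{KT}. Theorem~\ref{thm:auction} extends Veldt's $4/3$ rounding for edge-colored graphs to arbitrarily many clusters per color.

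\section{Preliminaries}

\subsection{Chromatic Correlation Clustering}

An instance consists of a set $V$ of $n$ vertices, a labeling $\varphi:\binom V2\to[L]\cup\{\gamma\}$, where $\gamma$ means dissimilar, and weights $w_{uv}\ge0$. It is \emph{complete} if all weights are $1$. A solution is a partition of $V$ with a color for each cluster. Let $y^c_u$ indicate that the cluster of $u$ has color $c$, and let $y^c_{uv}$ indicate that $u$ and $v$ share a cluster of color $c$. (The variables of~\cite{SAS} are $x=1-y$.) The objective is
\[
\cost(y)=\sum_{\varphi(uv)\ne\gamma}w_{uv}\bigl(1-y^{\varphi(uv)}_{uv}\bigr)+\sum_{\varphi(uv)=\gamma}w_{uv}\sum_c y^c_{uv},
\]
and $\OPT$ is its minimum over solutions. CC is the case $L=1$.

The \emph{gap} of a relaxation is the least $\beta$ such that $\OPT\le\beta\,\cost(y)$ for all instances and all feasible $y$. We write $\gap$ for complete instances and $\wgap$ for weighted instances, so $\gap\le\wgap$. We also write $t_+=\max(t,0)$.

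\subsection{Lifts and Closures}

All our relaxations contain the constraints
\begin{equation}\label{eq:base}
0\le y^c_{uv}\le\min(y^c_u,y^c_v),\qquad \sum_c y^c_u=1.
\end{equation}
We call $y^c_u$ the \emph{mass} of $c$ at $u$. Let $P(V)\subseteq[0,1]^{\binom V2}$ be the convex hull of the same-cluster indicator vectors of the partitions of $V$.

\begin{definition}[Lift]
A \emph{CC relaxation} $R$ assigns to each $V$ a convex set with $P(V)\subseteq R(V)\subseteq[0,1]^{\binom V2}$. Its \emph{lift} $R^L$ consists of the $y$ that satisfy~\eqref{eq:base} and have $(y^c_{uv})_{uv}\in R(V)$ for every color $c$.
\end{definition}

The standard CCC-LP is the lift of the metric LP, and $P^L$ is contained in every lift.

\begin{remark*}[Coupling on pairs]
The coupling inequality of~\cite{SAS} is $\sum_c y^c_{uv}\le1$. It already follows from~\eqref{eq:base}, and so does every valid inequality involving only two vertices $u,v$. Indeed, we can join $u$ and $v$ in color $c$ with probability $y^c_{uv}$, and otherwise separate them and color them according to their remaining masses. This distribution agrees with $y$ on $\{u,v\}$.
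\end{remark*}

\begin{definition}[Closure]
For $r\ge2$, the \emph{closure} $\Cl_r^L$ consists of the $y$ that satisfy every linear inequality that is valid for all solutions and whose variables either all have the same color or involve at most $r$ vertices in total.
\end{definition}

A \emph{partial partition} is a family of disjoint blocks that need not cover $V$. For $y\in\Cl^L_r$, the one-color inequalities imply that each color $c$ has a distribution $\mu_c$ over partial partitions with
\begin{equation}\label{eq:mu}
\Pr[u\text{ is covered}]=y^c_u,\qquad \Pr[u,v\text{ lie in the same block}]=y^c_{uv}.
\end{equation}

\section{The Gap Decomposition}\label{sec:decomp}

The weighted chromatic penalty of $R$ is $\wgap(R^L)-\wgap(R^1)$. It is controlled by how far the one-color gap lies below $2$.

\begin{theorem}[Gap decomposition]\label{thm:decomp}
Let $L\ge2$ and $\ell=\min(L,3)$. If $\wgap(R^1)=\alpha<\infty$, then
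\[
\wgap(R^L)\le\alpha+\frac{\ell-1}{\ell}\,(2-\alpha)_+ .
\]
For each integer $k\ge2$, equality holds for some $R$ with $\alpha=2-2/k$. In particular, $\wgap(P^2)=3/2$ and $\wgap(P^L)=5/3$ for $L\ge3$.
\end{theorem}

\begin{proof}[Proof of the upper bound (tightness is proved in Section~\ref{sec:tight})]
Let $\beta$ be the claimed bound and let $y\in R^L$. If $\alpha\ge2$, put $\theta=1/2$. Otherwise put $\theta=\max(1/3,U)$ with $U$ uniform in $[\alpha/4,1/2]$. Give each vertex the list
\[
\Lambda_u=\{c:y^c_u>\theta\},
\]
which has at most two colors. Order the colors uniformly at random, and place $u$ in $S_c$ for the first color $c$ of its list. Vertices with empty lists become singletons.

For each $c$, form a CC instance by giving weight zero to all pairs except the $c$-edges and $\gamma$-pairs inside $S_c$. It has a partition costing at most $\alpha$ times the cost of $(y^c_{uv})_{uv}$. Restrict this partition to $S_c$ and give its clusters color $c$.

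Per unit of weight, a $\gamma$-pair is charged at most $\alpha\sum_c y^c_{uv}$. Consider a $c$-edge $uv$, and put $x=1-y^c_{uv}$ and $Q=\Pr[u,v\in S_c]$. Its expected charge is $Q\alpha x+1-Q$. This is at most $\beta x$ if $\beta x\ge1$ or $Q=1$, and one of these holds whenever $\alpha\ge2$. So assume $\alpha<2$ and $\beta x<1$. We must show
\[
Q(1-\alpha x)\ge1-\beta x .
\]
Put $s=1-\alpha/2$. Then $1-\beta/2=s/\ell$ and $\ell\beta=\alpha+2\ell-2$, and $U$ ranges over an interval of length $s/2$. Also $1-\alpha x>0$, and $y^c_{uv}>1/3$ because $\beta\ge3/2$. Whenever $c$ is in both lists, their union has at most $\ell$ colors, so $c$ comes first with probability at least $1/\ell$.

If $x=1/2+e$ with $e\ge0$, then $c$ is in both lists with probability at least $1-2e/s$. Hence
\[
Q(1-\alpha x)\ge\frac{(1-2e/s)(s-\alpha e)}{\ell}\ge\frac{s-(\alpha+2)e}{\ell}\ge\frac s\ell-\beta e=1-\beta x.
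\]
If $x=1/2-e$ with $e>0$, then $c$ is always in both lists. It is alone in both when $\theta\ge1/2-e$. So either $Q=1$, or $2e<s$ and
\[
Q(1-\alpha x)\ge\Bigl(\frac1\ell+\frac{\ell-1}{\ell}\cdot\frac{2e}s\Bigr)(s+\alpha e)\ge\frac s\ell+\beta e=1-\beta x.\qedhere
\]
\end{proof}

\section{The Staircase on Complete Graphs}\label{sec:stair}

For $L\ge3$, the worst edges in the preceding proof join vertices whose lists share exactly one color. A weighted instance can put all its weight on such edges. In a complete instance, a large cluster also contains many pairs with equal lists, and these improve the bound by $\Omega(1/L)$.

\begin{theorem}[Chromatic staircase]\label{thm:stair}
Let $L\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every CC relaxation $R$ has $\gap(R^L)\ge\frac53-\frac1{6(L-1)}$. This is witnessed by points with $\cost(y)/n\to\infty$.
\item On every complete instance, every $y\in P^L$ satisfies
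$\OPT\le\bigl(\frac53-\frac1{6(2L-3)}\bigr)\cost(y)+\frac n{12}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (ii) (part (i) is proved in Section~\ref{sec:tight})]
Set
\[
\delta=\frac1{6(2L-3)},\qquad \eta=(L-2)\delta<\frac1{12},\qquad p=\frac13+\delta=\frac12-2\eta,\qquad\beta=2-p.
\]
Choose the sets $S_c$ as in Theorem~\ref{thm:decomp} with $\alpha=1$. Cluster each $S_c$ by an independent random partition with pair marginals $y^c_{uv}$.

Given $\theta$, define $K^c_{uv}=0$ unless $\Lambda_u$ and $\Lambda_v$ both have size two and contain $c$. In that case let $K^c_{uv}=\eta$ if the lists are equal and $K^c_{uv}=-\delta$ otherwise. On the $L-1$ possible lists this is the matrix $\delta((L-1)I-J)$, where $J$ is the all-ones matrix, so $K^c$ is positive semidefinite. The matrix $(y^c_{uv})$ with unit diagonal is an average of partition matrices, so it is also positive semidefinite. Their inner product is therefore nonnegative. Since $\sum_cK^c_{uu}\le2\eta$, we get
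\[
\sum_{uv\in\binom V2}\kappa_{uv}\ge-\eta n,\qquad\text{where }\kappa_{uv}=\sum_c y^c_{uv}K^c_{uv}.
\]
It thus suffices to show, for each pair, that $\Pr[uv\text{ is violated}]+\E\kappa_{uv}$ is at most $\beta$ times its LP cost. For a $\gamma$-pair the factor is at most $1+\eta$.

Consider a $c$-edge, put $t=y^c_{uv}$, and let $Z=\Pr[uv\text{ is satisfied}\mid\theta]-\kappa_{uv}$. We need $\E Z\ge1-\beta(1-t)$. Recall that $\sum_d y^d_{uv}\le1$. If $c$ is in both lists, then
\[
\begin{array}{ll}
Z=t&\text{if both lists are }\{c\},\\
Z=t/2&\text{if exactly one list is }\{c\},\\
Z=tp&\text{if the lists have size two and differ},\\
Z\ge t/2-\eta&\text{if the lists have size two and are equal}.
\end{array}
\]
The smallest of these four bounds is $t/2-\eta$ for $t\le1/2$, and $tp$ for $t\ge1/2$. If $c$ is missing from a list, then $Z\ge-\eta(1-t)$. In that case we even have $Z\ge0$ when $t>1/3$, because no list of $u$ can then contain two colors other than $c$.

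If $t\le1/3$, then $Z\ge-\eta(1-t)$ always. This suffices because $(\beta-\eta)(1-t)\ge\frac32\cdot\frac23=1$.

If $t=1/2-e$ with $0\le e<1/6$, then $c$ is in both lists with probability at least $1-4e$. Hence
\[
\E Z\ge(1-4e)\,\frac{p-e}2\ge\frac p2-\frac{1+4p}2\,e\ge\frac p2-\beta e=1-\beta(1-t).
\]

If $t=1/2+e$ with $e>0$, then both lists contain $c$, and both equal $\{c\}$ with probability at least $\min(1,4e)$. For $e\ge1/4$ this gives $\E Z=t$, which suffices. Otherwise
\[
\E Z\ge\bigl(\tfrac12+e\bigr)\bigl(p+4e(1-p)\bigr)\ge\frac p2+\beta e=1-\beta(1-t).\qedhere
\]
\end{proof}

\section{Tight Instance Family}\label{sec:tight}

All our lower bounds come from one family of overlapping cliques, which we call hubs. In the main example, every vertex lies in four hubs, two in each of two colors. A lift can use all four with value $1/2$, while a solution can essentially use only one.

\subsection{Hub Systems}

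Fix integers $M\ge2$, $k\ge1$ and $r\ge2$. Let $N\to\infty$, and put $D=\lceil\ln^2N\rceil$ and $\varepsilon=D^{-1/8}$. Implicit constants may depend on $M,k,r$.

\begin{definition}[Hub system]
There are $M$ \emph{groups}, each consisting of $k$ \emph{classes} of $N$ \emph{hubs}. The vertex set is a disjoint union of sets $V_{ij}$ of size at most $DN$, one for each pair $\{i,j\}$ of groups. A vertex of $V_{ij}$ lies in exactly one hub of each class of groups $i$ and $j$, and in no other hub. We require the following.
\begin{enumerate}[label=(H\arabic*),nosep]
\item Every hub of group $i$ contains at most $(1+\varepsilon)D$ vertices of each $V_{ij}$. All but $o(N)$ of these hubs contain at least $(1-\varepsilon)D$ vertices of each $V_{ij}$.
\item Any $a$ hubs of group $i$ and $b$ hubs of group $j$ together cover at most
\[DN\bigl(1-(1-a/N)_+(1-b/N)_++\varepsilon\bigr)\]
vertices of $V_{ij}$.
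\item The vertex--hub incidence graph has no cycle of length at most $2r$. In particular, two vertices share at most one hub, and two hubs share at most one vertex.
\end{enumerate}
\end{definition}

Hub systems exist for all large $N$ (Appendix~\ref{app:exist}). Given a color for each group, the complete instance $I(M,k)$ gives every pair inside a hub the color of that hub's group, and labels all other pairs $\gamma$. The weighted instance $I^{\mathrm w}(k)$ is obtained from $I(3,k)$ by giving weight $0$ to the colored pairs inside a single $V_{ij}$, and weight $n^2$ to the $\gamma$-pairs. In either instance, let $W$ be the total weight of the colored pairs.

\begin{proposition}[Cost of hub instances]\label{prop:hub}
For any colors of the groups, $W/n\to\infty$ and
\[
\OPT(I(M,k))\ge\Bigl(1-\frac{2M-1}{6k(M-1)}-o(1)\Bigr)W,\qquad
\OPT(I^{\mathrm w}(k))\ge\Bigl(1-\frac1{3k}-o(1)\Bigr)W.
\]
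\end{proposition}

An \emph{allocation} assigns each vertex to at most one of its hubs. For a hub $H$ of group $i$, let $a_j(H)$ be the number of vertices of $V_{ij}$ assigned to $H$.

\begin{lemma}\label{lem:three}
For every allocation and any three groups, say $1,2,3$,
\[
T:=\sum_{H\text{ in group }1}a_2(H)a_3(H)+\sum_{H\text{ in group }2}a_1(H)a_3(H)+\sum_{H\text{ in group }3}a_1(H)a_2(H)\le(1+6\varepsilon)D^2N.
\]
\end{lemma}

\begin{proof}
Let $p_{ij}\in[0,2]^{kN}$ list the numbers $a_j(H)/D$, for $H$ in group $i$, in nonincreasing order. By the rearrangement inequality,
\[
T/D^2\le\Psi:=\langle p_{12},p_{13}\rangle+\langle p_{21},p_{23}\rangle+\langle p_{31},p_{32}\rangle .
\]
We replace these vectors by the normalized out-degrees of an orientation of $K_{N,N,N}$.

Put $\pi=p_{13}$ and $\pi'=p_{23}$. Orient the edge $(a,b)\in[N]^2$ between parts $1$ and $2$ away from $a$ if $\pi(a)\ge\pi'(b)$, and away from $b$ otherwise. Let $\tilde p_{12}$ and $\tilde p_{21}$ be the resulting out-degrees in the two parts, divided by $N$ and padded with zeros. Both vectors are nonincreasing, with entries in $[0,1]$. For each $s\ge0$, property (H2) and the monotonicity of $\pi,\pi'$ give
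\[
\sum_{a:\pi(a)>s}p_{12}(a)+\sum_{b:\pi'(b)>s}p_{21}(b)\le\frac1N\bigl|\{(a,b)\in[N]^2:\max(\pi(a),\pi'(b))>s\}\bigr|+\varepsilon N .
\]
Integrating over $s\in[0,2]$,
\[
\langle p_{12},\pi\rangle+\langle p_{21},\pi'\rangle\le\frac1N\sum_{a,b\le N}\max(\pi(a),\pi'(b))+2\varepsilon N=\langle\tilde p_{12},\pi\rangle+\langle\tilde p_{21},\pi'\rangle+2\varepsilon N .
\]
So replacing $p_{12},p_{21}$ by $\tilde p_{12},\tilde p_{21}$ lowers $\Psi$ by at most $2\varepsilon N$.

The argument used only that $\pi,\pi'$ are nonincreasing with entries in $[0,2]$. We can therefore repeat it for the pairs $\{1,3\}$ and $\{2,3\}$, using the current vectors. At the end, $N^2\Psi$ counts the triangles of $K_{N,N,N}$ together with a corner at which both edges point outward. A triangle has at most one such corner, so the final $\Psi$ is at most $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hub}]
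Consider $I(M,k)$. By (H1) and (H3), $W=(1+o(1))MkN(M-1)^2D^2/2$, while $n=O(DN)$. The cost of a solution is $W$ minus the total \emph{gain} of its clusters, where the gain of a cluster is its number of satisfied colored pairs minus its number of $\gamma$-pairs.

Take a cluster $C$ of size $s$. Let $s_H=|C\cap H|$ and $m=\max_Hs_H$, and note that $\sum_Hs_H=2ks$. The gain of $C$ is at most
\[
2\sum_H\binom{s_H}2-\binom s2\le\sum_Hs_H^2-\frac{s^2}2 .
\]
This is positive only if $s<4km=O(D)$. At most $2ks^{1/3}$ hubs have $s_H>s^{2/3}$. Any two share at most one vertex, so their values $s_H$ sum to at most $s+O(s^{2/3})$. It follows that $\sum_Hs_H^2\le ms+O(s^{5/3})$. Since $ms-s^2/2\le m^2/2$, the gain of $C$ is at most $m^2/2+O(sD^{2/3})$.

For each cluster, pick a hub attaining $m$ and assign those $m$ vertices to it. For this allocation, the total gain is at most
\[
\frac12\sum_H\Bigl(\sum_ja_j(H)\Bigr)^2+O(nD^{2/3})\le\frac{1+o(1)}2\left(\binom M2+2\binom M3\right)D^2N .
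\]
Here the square terms sum to at most $(1+\varepsilon)Dn$ by (H1), and the cross terms are bounded by Lemma~\ref{lem:three}. The sum of binomials equals $M(M-1)(2M-1)/6$. Dividing by $W$ gives the first bound.

For $I^{\mathrm w}(k)$ we have $W=(1+o(1))3kND^2$. An optimal solution violates no $\gamma$-pair, so any two vertices of a cluster share a hub. Suppose a cluster $C$ is not contained in a hub. For any hub $H$, a vertex of $C\setminus H$ shares a different hub with each vertex of $C\cap H$, so $|C\cap H|\le2k$. The $2k$ hubs of any one vertex cover $C$, so $|C|\le4k^2$. Such clusters gain $O(n)$ in total. The remaining clusters define an allocation, and by Lemma~\ref{lem:three} they gain at most $T\le(1+o(1))D^2N$.
\end{proof}

\subsection{Lower Bounds for Lifts}

On any hub instance, define the \emph{half point} by
\begin{equation}\label{eq:half}
y^c_u=\frac{\text{number of the two groups of $u$ with color $c$}}2,\qquad
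y^c_{uv}=\begin{cases}1/2&\text{if }\varphi(uv)=c,\\0&\text{otherwise.}\end{cases}
\end{equation}
It satisfies~\eqref{eq:base} and has cost $W/2$.

\begin{proof}[Proof of Theorem~\ref{thm:stair}(i)]
Take $I(L,2)$ and give group $c$ color $c$. Each class, completed with singletons, is a partition of $V$. The vector $(y^c_{uv})_{uv}$ is the average of the two partitions from group $c$. So the half point lies in $P^L\subseteq R^L$, and Proposition~\ref{prop:hub} gives
\[
\gap(R^L)\ge2-\frac{2L-1}{6(L-1)}=\frac53-\frac1{6(L-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:decomp}]
Let $\alpha=2-2/k$. Let $R(V)$ consist of the $z\in[0,1]^{\binom V2}$ for which some $z'\in P(V)$ satisfies $1-z'\le\alpha(1-z)$ and $z'\le\alpha z$ in every coordinate. Then $\wgap(R^1)\le\alpha$, and $R=P$ when $k=2$.

Use $I(2,k)$ if $\ell=2$ and $I^{\mathrm w}(k)$ if $\ell=3$, with distinct colors for the groups. The average $z'$ of the $k$ partitions from group $c$ equals $1/k$ on the $c$-edges and $0$ elsewhere. This shows that the half point lies in $R^L$. By Proposition~\ref{prop:hub},
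\[
\wgap(R^L)\ge2-\frac2{\ell k}=\alpha+\frac{\ell-1}\ell(2-\alpha).
\]
The upper bound is strictly increasing in the one-color gap, so $\wgap(R^1)=\alpha$ and equality holds.
\end{proof}

\section{Bypassing the Barrier: The Color Auction}\label{sec:auction}

In $I(L,2)$, a vertex has mass $1/2$ in a color but is used by both partitions of that color. The valid inequality $y^c_{uv}+y^c_{vw}-y^c_{uw}\le y^c_v$, noted in~\cite{LFL2}, forbids this. We now determine how much all inequalities of this kind can achieve together.

\begin{theorem}[Gap of the closure]\label{thm:closure}
For all $L\ge2$ and $r\ge2$,
\[
\frac43-\frac1{3(2L-1)}\le\gap(\Cl^L_r)\le\wgap(\Cl^L_r)=\frac43 .
\]
\end{theorem}

\begin{proof}[Proof of the lower bounds]
Take $I(2L,1)$ with two groups of each color, or $I^{\mathrm w}(1)$ with group colors $1,1,2$. We check that the half point lies in $\Cl^L_r$. It suffices to match it, on each allowed set of variables, by a distribution over solutions.

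For a color $c$, select at most one group, so that each group of color $c$ is selected with probability $1/2$. Make the hubs of the selected group clusters of color $c$, and make all other vertices singletons of another color. This matches all variables of color $c$.

For a set $X$ of at most $r$ vertices, view each vertex as an edge between its two hubs. By (H3) these edges form a forest. Fix a bipartition of the forest and select one side uniformly at random. Cluster the vertices of $X$ by their selected hubs, using the colors of those hubs, and leave the other vertices as singletons. This matches all variables on $X$.

Proposition~\ref{prop:hub} now gives the ratios $2-\frac{4L-1}{3(2L-1)}=\frac43-\frac1{3(2L-1)}$ and $2-\frac23=\frac43$.
\end{proof}

The upper bound follows from the next theorem, which holds pair by pair and does not depend on the instance.

\begin{theorem}[Merging the colors]\label{thm:auction}
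Suppose that $\sum_cy^c_u=1$ for every $u$, and that each color has a distribution $\mu_c$ satisfying~\eqref{eq:mu}. Then there is a random solution $Y$ such that, for all $u,v,c$,
\[
\E Y^c_u=y^c_u,\qquad 1-\tfrac43(1-y^c_{uv})\le\E Y^c_{uv}\le y^c_{uv}.
\]
\end{theorem}

\subsection{The Rounding Algorithm}

Write $\rho_s=(1-s)/s$. The random choices of different vertices and different colors are all independent.

\begin{enumerate}
\item \textbf{Shortlists.} Each vertex $u$ draws a set $\Lambda_u$ of at most two colors. If some color $c$ has mass above $1/2$, then $\Lambda_u=\{c,d\}$, where $d\ne c$ is chosen with probability $y^d_u/(1-y^c_u)$; if $y^c_u=1$, then $\Lambda_u=\{c\}$. Otherwise $\Lambda_u$ is a random pair containing each $c$ with probability $2y^c_u$. Such a distribution exists because these numbers lie in $[0,1]$ and sum to $2$.

\item \textbf{Labels.} Each color $c$ draws independent samples $\Pi_0,\Pi_1,\dots$ from $\mu_c$. If $y^c_u>0$, the \emph{$c$-label} of $u$ is the first index $i$ such that $\Pi_i$ covers $u$, together with the block of $\Pi_i$ containing $u$.

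\item \textbf{Bids.} Each color $c$ draws three more independent uniform numbers in $[0,1]$. Call the first $\tau$, and let $q^-<q^+$ be the other two in sorted order. Its bid for a vertex $u$ with $s=y^c_u>0$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
 & $\Pi_0$ covers $u$ & $\Pi_0$ does not cover $u$\\
\midrule
$s\le1/2$ & $q^+$ & $q^-$ if $\tau\le\frac1{2(1-s)}$, otherwise $q^+$\\
$s\ge1/2$ & $q^+$ if $\tau\le\rho_s$, otherwise $\infty$ & $q^-$\\
\bottomrule
\end{tabular}
\end{center}

\item \textbf{Clusters.} Each vertex takes the color with the highest bid on its shortlist. The vertices that take color $c$ are clustered by their $c$-labels.
\end{enumerate}

The two rows agree at $s=1/2$, and ties have probability zero. An infinite bid always wins, because it comes from the unique color of mass above $1/2$, which is always shortlisted.

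\subsection{Analysis}

Put $\lambda(s)=\min(1,2s)$. A bid for a vertex of mass $s$ is finite with probability $\lambda(1-s)$. Given that it is finite, it is equally likely to be $q^-$ or $q^+$, so it is uniform in $[0,1]$.

Fix a color $c$. Let $F_u(q)$ be the event that $c\in\Lambda_u$ and the other color of $\Lambda_u$ bids less than $q$ for $u$. These events are independent of the choices made by color $c$.

\begin{lemma}\label{lem:win}
If $u\ne v$, $0<y^c_u,y^c_v<1$ and $q\in[0,1]$, then
\[
\Pr[F_u(q)]=\lambda(y^c_u)\,q,\qquad\Pr[F_u(q)\cap F_v(q)]\ge\lambda(y^c_u)\lambda(y^c_v)\,q^2 .
\]
\end{lemma}

\begin{proof}
We have $\Pr[F_u(q)]=q\sum_{d\ne c}\Pr[\Lambda_u=\{c,d\}]\,\lambda(1-y^d_u)$. The sum equals $2y^c_u$ if no mass at $u$ exceeds $1/2$, and it equals $1$ if $y^c_u>1/2$. If another color has mass $a>1/2$, it equals $\frac{y^c_u}{1-a}\cdot2(1-a)=2y^c_u$. This proves the first claim.

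For the second, condition on $\Lambda_u=\{c,d\}$ and $\Lambda_v=\{c,d'\}$, and put $s=y^d_u$ and $s'=y^{d'}_v$. The shortlists are independent, so it suffices to show that both competing bids are below $q$ with probability at least $\lambda(1-s)\lambda(1-s')q^2$. If $d\ne d'$, this holds by independence.

If $d=d'$, both bids are below $q$ whenever both are finite and this color has $q^+<q$. The latter event has probability $q^2$ and is independent of finiteness. It remains to show that both bids are finite with probability at least $\lambda(1-s)\lambda(1-s')$. This is clear if one of the masses is at most $1/2$. If $1/2<s\le s'$, both bids are finite when $\tau\le\rho_{s'}$, and also when $\rho_{s'}<\tau\le\rho_s$ and $\Pi_0$ does not cover $v$. The total probability of these events is
\[
\rho_{s'}+(\rho_s-\rho_{s'})(1-s')=\frac{1-s'}s\ge4(1-s)(1-s').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
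By Lemma~\ref{lem:win}, a vertex of mass $s\le1/2$ takes color $c$ with probability $2s\cdot\frac12=s$. For $s>1/2$ the probability is $(2s-1)+2(1-s)\cdot\frac12=s$. So the vertex marginals are preserved.

Fix a pair, and write $t=y^c_u$, $b=y^c_v$ and $z=y^c_{uv}$, with $z\le t\le b$. We may assume $z>0$. Let $\sigma$ be the probability that a sample of $\mu_c$ covers at least one of $u,v$, so that $b\le\sigma\le t+b-z$. The two $c$-labels agree in two disjoint events:
\begin{itemize}[nosep]
\item $A$: $u$ and $v$ share a block of $\Pi_0$. This has probability $z$.
\item $B$: $\Pi_0$ covers neither, and they share a block in the first sample that covers one of them. This has probability $z(1-\sigma)/\sigma$.
\end{itemize}

\medskip\noindent\textbf{Upper bound.}
We have $\Pr[A]=\frac zb\cdot b$ and $\Pr[B]\le\frac zb(1-b)$. Whether $v$ takes color $c$ depends on the samples of $\mu_c$ only through whether $\Pi_0$ covers $v$, an event of probability $b$. Hence $\E Y^c_{uv}\le\frac zb\,\E Y^c_v=z$.

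\medskip\noindent\textbf{Lower bound.}
We find lower bounds $Q_A$ and $Q_B$ on the probability that both vertices take color $c$, given $A$ and given $B$. We use Lemma~\ref{lem:win} and the moments $\E q^+=2/3$, $\E(q^+)^2=1/2$ and $\E(q^-)^2=1/6$.

\smallskip\noindent\emph{Case 1: $t\ge1/2$.} Given $A$, the bids for $(u,v)$ are $(\infty,\infty)$, $(q^+,\infty)$ or $(q^+,q^+)$, with probabilities $1-\rho_t$, $\rho_t-\rho_b$ and $\rho_b$. Given $B$, both bids are $q^-$. So we can take
\[
Q_A=1-\frac{\rho_t}3-\frac{\rho_b}6,\qquad Q_B=\frac16 .
\]
\emph{Case 2: $t<1/2\le b$.} Given $A$, the bids are $(q^+,\infty)$ or $(q^+,q^+)$, with probabilities $1-\rho_b$ and $\rho_b$. Given $B$, both bids are at least $q^-$. So we can take
\[
Q_A=2t\Bigl(\frac23-\frac{\rho_b}6\Bigr),\qquad Q_B=\frac t3 .
\]
\emph{Case 3: $b<1/2$.} Given $A$, both bids are $q^+$. Given $B$, both are at least $q^-$, and both equal $q^+$ when $\tau>\frac1{2(1-b)}$. So we can take
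\[
Q_A=2tb,\qquad Q_B=4tb\Bigl(\frac12-\frac1{6(1-b)}\Bigr)\le\frac{4tb}3 .
\]

In every case $Q_B\ge0$, and
\[
\E Y^c_{uv}\ge f(z):=zQ_A+\Bigl(\frac z{t+b-z}-z\Bigr)Q_B .
\]
The function $f$ is convex on $[0,t]$, with $f(t)=t(Q_A+\rho_bQ_B)$ and $f'(t)=f(t)/t+tQ_B/b^2$. In Case~1,
\[
f(t)=\frac{4t-1}3,\qquad f'(t)=\frac43-\frac1{3t}+\frac t{6b^2}\le\frac43 .
\]
In Cases~2 and~3,
\[
f(t)=\frac{4t^2}3\ge\frac{4t-1}3,\qquad f'(t)\le\frac{4t}3+\frac23\le\frac43 .
\]
By convexity, $f(z)\ge f(t)-\frac43(t-z)\ge\frac{4z-1}3=1-\frac43(1-z)$.
\end{proof}

Each colored pair is thus violated with probability at most $4/3$ times its LP cost, and each $\gamma$-pair with probability at most its LP cost. This completes the proof of Theorem~\ref{thm:closure}.

\section{Discussion and Open Problems}

Colors cause an integrality gap of their own. Improving the CC relaxation inside the standard CCC-LP leads at best to $3/2$ for two colors and $5/3$ for many. Adding one-color and local inequalities leads at best to $4/3$ for many colors. A relaxation that does better must imply inequalities involving several colors and unboundedly many vertices at once.

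Our results do not determine the gap of the standard CCC-LP itself on complete graphs, since Theorem~\ref{thm:decomp} needs a guarantee for instances with zero weights. Two questions about our own relaxations also remain. On complete instances whose cost is much larger than $n$, Theorem~\ref{thm:stair} locates the gap of $P^L$ at $5/3-\Theta(1/L)$, but leaves a factor of about two in the second term. For the two-color closure on complete instances, we know only that the gap lies between $11/9$ and $4/3$.

\appendix
\section{Existence of Hub Systems}\label{app:exist}

Start with $DN$ vertices in each $V_{ij}$. Each vertex independently picks a uniform hub in each of its $2k$ classes.

For a hub $H$ of group $i$, the size of $H\cap V_{ij}$ is binomial with mean $D$. By Chernoff's bound it lies outside $(1\pm\varepsilon)D$ with probability at most $2\exp(-D^{3/4}/3)=o(1/N)$. So with probability $1-o(1)$, all these sizes lie in that range.

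Fix $a$ hubs of group $i$ and $b$ hubs of group $j$. A vertex of $V_{ij}$ avoids the first set with probability at least $(1-a/N)_+$, and independently avoids the second with probability at least $(1-b/N)_+$. By Hoeffding's inequality, (H2) fails for these sets with probability at most $\exp(-2D^{3/4}N)$. There are at most $M^22^{2kN}$ choices, so (H2) holds with probability $1-o(1)$.

A vertex lies in two given distinct hubs with probability at most $N^{-2}$. The expected number of cycles of length $2m$ in the incidence graph is therefore at most $(n\cdot MkN\cdot N^{-2})^m=O(D^m)$. By Markov's inequality, with probability $1-o(1)$ there are at most $\sqrt N$ cycles of length at most $2r$.

Fix an outcome with all three properties, and delete one vertex of $V$ from each short cycle. This gives (H3), preserves (H2), and changes only $O(\sqrt N)$ hubs, so (H1) holds as well. \qed

\end{document}
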